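# Q-Learning for Reachability without a Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

*Q-learning* can be applied to *reachability specifications* with no discount factor. Chang and Bansal (2026) prove that the resulting algorithm, Quasar, converges almost surely on Markov decision processes without non-terminal *end components*. Their proof constructs a hitting-time norm, shows that the Bellman operator contracts in it, and confines the iterates by a nested induction. We prove the same theorem without these three steps. The limit superior of the error satisfies a one-step inequality, and if it were not zero, the states where it is largest would contain an end component. Once the samples pass a simple fairness test the argument is deterministic, so it also covers *backward replay* with one extra paragraph. We cite only the Bellman equations and the martingale convergence theorem.

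## 1 Introduction

Reinforcement learning (RL) seeks good policies for a Markov decision process (MDP) that can only be sampled. Its basic guarantee is the almost-sure convergence of Q-learning (Watkins and Dayan 1992), which is usually explained by the discount factor. Discounting makes the Bellman operator a contraction, and a contraction tolerates sampling noise.

*Reachability*, the objective underlying RL from temporal specifications, has no discount factor. Chang and Bansal (2026) show that Q-learning still converges if no end component contains a non-terminal state. They restore the contraction by weighting each state with its worst-case expected time to termination. This requires a termination bound uniform over policies, a Bellman inequality for the weights, and a contraction estimate. An induction over shrinking error bounds, with a second induction inside it, then handles the noise.

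The hypothesis of their theorem concerns only the transition graph, and the conclusion asserts no rate. This suggests that the quantitative machinery between the two can be removed.

We remove it by keeping track of *where* the error persists. Let $e(s)$ be the limit superior of the value error at state $s$. Each table entry is a running average of successor values, so $e(s)$ is at most the average of $e$ over the successors of some action. At a state where $e$ is largest, all those successors must attain the maximum too. Terminal states have no error, so a positive maximum would produce a non-terminal end component.

This gives short proofs of two results, stated as Theorem 1 and Theorem 3.

1. The iterates of Quasar converge almost surely to the optimal values. This is the main theorem of Chang and Bansal (their Theorem 2), under the same hypotheses. We also prove the exploration property that they quote.
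2. The same holds under backward replay (their Theorem 4). The original proof takes five further lemmas and another nested induction. Here it amounts to reordering a convergent series within blocks of bounded length.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Markov Decision Processes.** An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, non-empty sets $\mathcal A(s)\subseteq\mathcal A$ of enabled actions, an initial state $i_0$, and transition probabilities $P(s'\mid s,a)$. The states are divided into non-terminal states $\mathcal S_{\rm nt}$ and absorbing terminal states $\mathcal S_{\rm term}$. The targets form a subset $\mathcal S_{\mathcal G}\subseteq\mathcal S_{\rm term}$. As in Chang and Bansal, every state is reachable from $i_0$. We take $i_0\in\mathcal S_{\rm nt}$, since otherwise there is nothing to learn.

Let $X=\{(s,a): s\in\mathcal S_{\rm nt},\ a\in\mathcal A(s)\}$. A *successor* of $x\in X$ is a state $s'$ with $P(s'\mid x)>0$. For $f:\mathcal S\to\mathbb R$ we write
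$$Pf(x)=\sum_{s'\in\mathcal S}P(s'\mid x)f(s').$$

**Reachability Values.** For a deterministic stationary policy $\pi$, let $V^\pi(s)$ be the probability of reaching $\mathcal S_{\mathcal G}$ from $s$. Let $V^*(s)$ be the optimal probability, and $Q^*(s,a)$ the optimal probability when the first action is $a$. On terminal states, $V^\pi$ and $V^*$ equal the indicator of $\mathcal S_{\mathcal G}$. On non-terminal states, $V^\pi(s)=PV^\pi(s,\pi(s))$, and the Bellman optimality equations hold (Baier and Katoen 2008, Section 10.6):
$$Q^*(s,a)=PV^*(s,a),\qquad V^*(s)=\max_{a\in\mathcal A(s)}Q^*(s,a).\tag{1}$$
We do not assume that (1) has a unique solution.

**Martingale Convergence.** We use the following textbook fact (Williams 1991, Section 12.13). Let $(\mathcal F_t)$ be a filtration, and let each $\xi_t$ be bounded and $\mathcal F_{t+1}$-measurable with $\mathbb E[\xi_t\mid\mathcal F_t]=0$. If $\sum_t\mathbb E[\xi_t^2\mid\mathcal F_t]<\infty$ almost surely, then $\sum_t\xi_t$ converges almost surely.

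### 2.2 Problem Setup

**Definition 1 (End component).** An *end component* is a non-empty set $C$ of enabled state-action pairs such that every successor of a pair in $C$ is the state of some pair in $C$, and these states are strongly connected by the transitions of $C$.

**Assumption 1 (No-EC).** Every state of every end component is terminal.

The task is to prove that, under this assumption, the algorithm of Section 3 learns $Q^*$ with probability one.

### 2.3 Related Work

The proof of Chang and Bansal follows the contraction argument of Tsitsiklis (1994). Their hitting-time norm is the one used for stochastic shortest path problems in which all policies terminate (Bertsekas and Tsitsiklis 1996). Indeed, merging the terminal states and charging $-1$ for entering a target turns a no-EC MDP into such a problem. Given sufficient exploration, the theorem can therefore be deduced from Tsitsiklis's results, but that only moves the norm and the induction into a citation.

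Two known techniques each avoid part of this work. Tsitsiklis (1994, Theorem 2) treats monotone operators without a contraction. That argument requires a unique fixed point, builds upper and lower envelopes converging to it, and traps the iterates between them by induction. In the other direction, for sup-norm contractions the induction can be replaced by martingale convergence and a limit superior, as in Belomestny et al. (2026, Section 4).

Combining the latter argument with the hitting-time norm is the shortest route we know from earlier work. It starts with a graph argument about end components and then needs the uniform termination bound, the inequality for the weights, and the contraction estimate. We apply the graph argument directly to the limiting error, which makes those three steps unnecessary.

Our individual tools have precedents. Brázdil et al. (2014) examine the states with the largest limiting gap between two bounds to prove convergence of bounded real-time dynamic programming, whose updates use the true transition probabilities. Taking upper and lower limits of a monotone scheme and then applying a comparison principle is the method of Barles and Souganidis (1991). Watkins and Dayan (1992) and Regehr and Ayoub (2021) confine the randomness to weighted transition frequencies, within an auxiliary action-replay MDP that we do not need. Pathwise noise conditions, and adding the tail of the noise series to the iterate, are standard in stochastic approximation (Kushner and Yin 2003). Our contribution is the short proof obtained by combining them.

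## 3 Algorithm

We recall the algorithm of Chang and Bansal, with time $t=0,1,\dots$ counting transitions across all episodes. The theorem concerns the infinite run, so we omit the stopping test in their pseudocode.

**The online learner.** The parameters are an exploration rate $\epsilon\in(0,1]$ and, for each $x\in X$, step sizes $\alpha_1(x),\alpha_2(x),\ldots\in(0,1]$. The learner keeps a table $Q_t:X\to\mathbb R$. Put $V_t(s)=\max_{a\in\mathcal A(s)}Q_t(s,a)$ for $s\in\mathcal S_{\rm nt}$, and let $V_t$ be the indicator of $\mathcal S_{\mathcal G}$ on terminal states.

> **Algorithm 1 (Quasar-Naive).** Set $Q_0=0$ and $s_0=i_0$. For $t=0,1,\dots$:
>
> 1. Choose $a_t$ uniformly from $\mathcal A(s_t)$ with probability $\epsilon$, and greedily otherwise. Put $x_t=(s_t,a_t)$.
> 2. If this is the $n$-th visit to $x_t$, put $\lambda_t=\alpha_n(x_t)$.
> 3. Draw $s'_t\sim P(\cdot\mid x_t)$.
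> 4. Replace the entry at $x_t$ by $(1-\lambda_t)Q_t(x_t)+\lambda_tV_t(s'_t)$.
> 5. If $s'_t$ is terminal, begin a new episode at $s_{t+1}=i_0$. Otherwise put $s_{t+1}=s'_t$.

Let $\lambda_t(x)$ equal $\lambda_t$ if $x=x_t$ and $0$ otherwise. Then, for every $x\in X$,
$$Q_{t+1}(x)=(1-\lambda_t(x))\,Q_t(x)+\lambda_t(x)\,V_t(s'_t).\tag{2}$$
These are convex combinations, so $Q_t$ and $V_t$ stay in $[0,1]$.

**Backward replay.** The variant Quasar-BR leaves the table unchanged during an episode and stores the triples $(x_t,\lambda_t,s'_t)$. An episode ends at a terminal state or after $H$ transitions, for a fixed integer $H\ge|\mathcal S_{\rm nt}|$. Step 4 is then applied to the stored triples from last to first. Each update uses its stored step size and reads the table left by the preceding update.

## 4 Proof of Convergence

We first express Assumption 1 as a maximum principle (Property 1). We then show that the samples are almost surely fair (Properties 2 and 3), after which probability plays no further role. Along a fair sequence, limiting bounds pass through the transition kernel (Lemma 1), and the theorem follows.

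### 4.1 A Maximum Principle

Assumption 1 is used only through the following statement.

**Property 1 (Maximum principle).** *Under Assumption 1, suppose $e:\mathcal S\to[0,\infty)$ vanishes on $\mathcal S_{\rm term}$ and*
$$e(s)\le\max_{a\in\mathcal A(s)}Pe(s,a)\qquad\text{for all }s\in\mathcal S_{\rm nt}.$$
*Then $e=0$.*

*Proof.* Suppose $M=\max e>0$, and let $U=\{s:e(s)=M\}\subseteq\mathcal S_{\rm nt}$. Each $s\in U$ has an action $a_s$ with $Pe(s,a_s)\ge M$. Since $e\le M$, every successor of $(s,a_s)$ lies in $U$. Draw an edge from $s$ to each of these successors. This finite graph on $U$ has a strongly connected component $D$ that no edge leaves. Then $\{(s,a_s):s\in D\}$ is a non-terminal end component, a contradiction. ∎

### 4.2 Fair Sample Sequences

**Property 2 (Exploration).** *Under Assumption 1, almost surely every $x\in X$ is sampled infinitely often. This remains true if episodes are cut off after $H\ge|\mathcal S_{\rm nt}|$ transitions.*

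Whatever has happened so far, the learner has at least a fixed positive chance of finishing its episode and walking straight to $x$. Appendix A gives the details.

**Assumption 2 (Robbins–Monro step sizes).** With probability one, $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$ for each $x\in X$.

The step sizes may be random, provided as usual that they do not anticipate the samples. Precisely, let $\mathcal F_t$ be the history just before Step 3 at time $t$. Then $x_t$ and $\lambda_t$ are $\mathcal F_t$-measurable, and $s'_t$ has law $P(\cdot\mid x_t)$ given $\mathcal F_t$.

**Definition 2 (Fair sequence).** A sequence of triples $(x_t,\lambda_t,s'_t)\in X\times[0,1]\times\mathcal S$ is *fair* if, for every $x\in X$ and every $f:\mathcal S\to\mathbb R$,

- **(F1)** $\sum_t\lambda_t(x)=\infty$, and
- **(F2)** $\sum_t\lambda_t(x)\big(f(s'_t)-Pf(x)\big)$ converges.

**Property 3 (Fairness).** *Under Assumptions 1 and 2, the sampled sequence is almost surely fair.*

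*Proof.* By Property 2, the non-zero terms of $(\lambda_t(x))_t$ are almost surely the whole schedule $\alpha_1(x),\alpha_2(x),\dots$. This gives (F1) and $\sum_t\lambda_t(x)^2<\infty$. If $f$ is the indicator of one state, the terms in (F2) are martingale differences of absolute value at most $\lambda_t(x)$, so the series converges almost surely. There are finitely many pairs and states, so almost surely all these series converge. On that event, linearity gives (F2) for every $f$ at once. ∎

Because one event serves every $f$, we may choose $f$ after seeing the entire run.

### 4.3 Passing Bounds through the Kernel

**Lemma 1 (Averaging).** *Let $Q_t$ be generated by (2) from a fair sequence, and let $f:\mathcal S\to\mathbb R$.*

1. *If $\limsup_tV_t\le f$ on $\mathcal S$, then $\limsup_tQ_t\le Pf$ on $X$.*
2. *If $\liminf_tV_t\ge f$ on $\mathcal S$, then $\liminf_tQ_t\ge Pf$ on $X$.*

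*Proof.* Fix $x\in X$ and put
$$r_t=\sum_{k\ge t}\lambda_k(x)\big(f(s'_k)-Pf(x)\big),\qquad u_t=Q_t(x)-Pf(x)+r_t.$$
By (F2), $r_t$ is well defined and tends to $0$. Substituting (2) and $r_{t+1}=r_t-\lambda_t(x)(f(s'_t)-Pf(x))$ gives
$$u_{t+1}=(1-\lambda_t(x))\,u_t+\lambda_t(x)\big[V_t(s'_t)-f(s'_t)+r_t\big].$$
For the first claim, let $\delta>0$. Since $\mathcal S$ is finite, the bracket is at most $\delta$ from some time $m$ on. For $t\ge m$ we then have $u_{t+1}-\delta\le(1-\lambda_t(x))(u_t-\delta)$, and hence
$$u_t-\delta\le(u_m-\delta)\prod_{k=m}^{t-1}(1-\lambda_k(x)).$$
The product tends to $0$ by (F1). As $\delta$ is arbitrary, $\limsup_tu_t\le0$, which is the first claim. The same argument applied to $-u_t$ gives the second. ∎

### 4.4 Convergence

**Theorem 1.** *Under Assumption 1, the iterates (2) converge to $Q^*$ along every fair sequence. In particular, under Assumptions 1 and 2, Algorithm 1 satisfies $Q_t(x)\to Q^*(x)$ almost surely for every $x\in X$.*

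*Proof.* Fix a fair sequence and let
$$e(s)=\limsup_t|V_t(s)-V^*(s)|.$$
This function takes values in $[0,1]$ and vanishes on $\mathcal S_{\rm term}$. Apply the two parts of Lemma 1 with $f=V^*+e$ and $f=V^*-e$, respectively. Since $PV^*=Q^*$, they give
$$\limsup_t|Q_t(x)-Q^*(x)|\le Pe(x)\qquad\text{for all }x\in X.\tag{3}$$
For $s\in\mathcal S_{\rm nt}$, equation (1) gives $|V_t(s)-V^*(s)|\le\max_a|Q_t(s,a)-Q^*(s,a)|$. A limit superior commutes with a finite maximum, so (3) yields $e(s)\le\max_aPe(s,a)$. By Property 1, $e=0$, and (3) now says that $Q_t\to Q^*$. The almost-sure statement follows from Property 3. ∎

### 4.5 From Values to Policies

Let $\pi_t$ be any deterministic policy that is greedy for $Q_t$. The asymptotic guarantee of Chang and Bansal (their Corollary 3) is one more application of the maximum principle, given in Appendix A.

**Corollary 2.** *Under Assumptions 1 and 2, almost surely $V^{\pi_t}=V^*$ for all sufficiently large $t$.*

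## 5 Conclusion

Q-learning for reachability converges on no-EC MDPs because a persistent error would mark out an end component. Making this precise takes one averaging lemma and one maximum principle, with no weighted norm and no induction over error bounds. The same argument handles backward replay (Appendix B). It produces no contraction modulus, so hitting times remain useful for questions about rates.

## References

Baier, C., and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.

Barles, G., and Souganidis, P. E. 1991. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4(3): 271–283.

Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., and Yudin, N. 2026. Mathematical methods of reinforcement learning. arXiv:2607.06935.

Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Athena Scientific.

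Brázdil, T., Chatterjee, K., Chmelík, M., Forejt, V., Křetínský, J., Kwiatkowska, M., Parker, D., and Ujma, M. 2014. Verification of Markov decision processes using learning algorithms. In *ATVA*. arXiv:1402.2967.

Chang, L.-C., and Bansal, S. 2026. Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.

Kushner, H. J., and Yin, G. G. 2003. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

Regehr, M. T., and Ayoub, A. 2021. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16(3): 185–202.

Watkins, C. J. C. H., and Dayan, P. 1992. Q-learning. *Machine Learning* 8: 279–292.

Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.

## A Deferred Proofs

*Proof of Property 2.* Let $U$ be the set of states with no path to a terminal state. It contains no terminal state and no transition leaves it, so its indicator satisfies the hypotheses of Property 1. Hence $U$ is empty.

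Let $n=|\mathcal S_{\rm nt}|$, fix $x=(s,a)\in X$, and condition on the history before any action choice. A shortest path from the current state to $\mathcal S_{\rm term}$ has at most $n$ transitions. Following it ends the episode, possibly early if there is a cutoff. A shortest path from $i_0$ to $s$ avoids the absorbing states, so it has at most $n-1$ transitions. Following it and then playing $a$ samples $x$ within the first $n$ transitions of the next episode, which a cutoff $H\ge n$ permits.

Each of these at most $2n$ prescribed steps has conditional probability at least $\rho=\epsilon p_{\min}/|\mathcal A|$, where $p_{\min}$ is the least positive transition probability. So the probability that $x$ is not sampled in the $2nk$ steps starting at time $t$ is at most $(1-\rho^{2n})^k$. Let $k\to\infty$ and take a union over $t$ and $x$. ∎

*Proof of Corollary 2.* Suppose $Q_t\to Q^*$. Since $X$ is finite, for all large $t$ the policy $\pi=\pi_t$ satisfies $Q^*(s,\pi(s))=V^*(s)$ at every $s\in\mathcal S_{\rm nt}$. The function $e=V^*-V^\pi$ is non-negative and vanishes on $\mathcal S_{\rm term}$. By the Bellman equations, $e(s)=Pe(s,\pi(s))$ on $\mathcal S_{\rm nt}$. Property 1 gives $e=0$. ∎

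## B Backward Replay

Under backward replay an update reads entries that depend on later samples. This obstructs a martingale argument about the table, but fairness does not mention the table.

**Theorem 3.** *Under Assumptions 1 and 2, the tables of Quasar-BR, including those formed during a replay, converge almost surely to $Q^*$. Corollary 2 holds for Quasar-BR as well.*

*Proof.* The proofs of Properties 2 and 3 do not depend on which table the greedy choice reads. Hence the triples, in the order sampled, are almost surely fair. Quasar-BR runs (2) on these triples with each episode reversed, so by Theorem 1 it suffices to show that the reversal preserves fairness.

Condition (F1) is unaffected because its terms are non-negative. Let $\sum_kc_k$ be one of the convergent series in (F2), so that $c_k\to0$. Consider a partial sum of the reordered series that ends within an episode starting at time $b$. It differs from $\sum_{k<b}c_k$ by at most $H\sup_{k\ge b}|c_k|$, which tends to $0$ as $b\to\infty$. The reordered series therefore converges, and (F2) holds. Finally, the proof of Corollary 2 applies to any sequence of tables converging to $Q^*$. ∎
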